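# Patrolling Games with a Withdrawing Attacker Can Have Uncomputable Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Patrolling games usually assume that an attack, once started, is carried through. We let the attacker call an attack off, remain exposed while he withdraws, and try again any number of times. He sees the whole patrol, the graph is finite and directed, all targets have equal value, and there is no discounting. If withdrawal is instantaneous, hidden Markov patrols are nearly optimal and the value is computable. If it takes one turn, both statements fail, already for five-turn attacks and binary coverage functions. The possible values are then exactly the upper semicomputable numbers in $[0,1]$. No algorithm distinguishes value $0.99$ from value $0.01$, and in some games of value $0.99$ every hidden Markov patrol guarantees less than $0.01$. These negative results also hold for a patroller who detects attacks only at her own location, provided that attack and withdrawal times may depend on the target.

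## 1 INTRODUCTION

An intruder who watches a patrol before an attack can also watch it during the attack. If the patrol turns towards him, he can leave and wait for another opportunity. Standard models of adversarial patrolling omit this option: the attacker chooses a moment and a target, and then either succeeds or is captured [Basilico et al., 2012]. In the model of Asghar and Smith [2018] he may give up, but before attacking.

Algorithms for these games rely on patrols with finite memory. Brázdil et al. [2015] showed that such patrols are nearly optimal and that the value can be approximated in exponential time. Klaška et al. [2021] extended near-optimality to imperfect detection and arbitrary travel times. Deciding whether perfect protection is possible is PSPACE-complete [Ho and Ouaknine, 2015]. Nagórko et al. [2024] proposed a general undiscounted model, placed between stochastic patrolling and partially observable stochastic games. Their SHIELD algorithm optimizes a hidden Markov patrol against an attacker with a bounded observation length. John et al. [2026] optimize related lifted Markov chains.

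The attacker of Nagórko et al. is static: he picks one attack plan, which settles the game in bounded time. How far can the hidden Markov approach be taken towards a dynamic attacker? General results do not answer this. The algorithm of Horák et al. [2023] for one-sided games uses discounting. The undecidability results of Madani et al. [2003] concern a planner with no opponent, and for long-run average objectives such a planner still has nearly optimal finite-memory strategies [Chatterjee et al., 2022].

We keep attacks bounded and add only the option to withdraw and return. Our contributions are as follows.

1. With one turn of withdrawal, five-turn attacks and binary coverage, every upper semicomputable number in $(0,1)$ is the value of a game in which all hidden Markov patrols guarantee less than any prescribed $\varepsilon>0$ (Theorem 3.1).
2. The same holds with detection only at the patroller's location, if attack and withdrawal times depend on the target (Theorem 3.1).
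3. In both classes the value cannot be approximated. The observation length that a SHIELD-type program needs has no computable bound, even for one fixed game (Corollary 3.1).
4. With instantaneous withdrawal from every target, a nearly optimal hidden Markov patrol exists and can be computed (Theorem 3.2).

The proof stores numbers in the logarithms of the probabilities of rare patrol routes. Attacks impose inequalities on these numbers, of the kind that describe energy games on pushdown graphs. Deciding the winner of such games is undecidable [Abdulla et al., 2014], as it is for their mean-payoff counterparts [Chatterjee and Velner, 2012]. We need a simulation that survives a constant error in every inequality, and we obtain one by representing counters by iterated logarithms. The form of our characterization follows that of Hochman and Meyerovitch [2010] for entropies of multidimensional shifts of finite type.

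**Example 1.1.** A diver starts an attack on a pier. With probability $p$ the patrol boat heads for the open sea, and the attack succeeds. Otherwise the boat moves to a buoy. From there it either reaches the pier in one turn, with overall probability $q$, or approaches slowly enough for the diver to escape, but not to finish. If withdrawal is instantaneous, the diver leaves on seeing the boat at the buoy and risks nothing. If it takes one turn, his odds of success to capture are $p:q$. Since he can keep trying, this ratio matters however small $p$ and $q$ are.

## 2 THE MODEL

### 2.1 A PATROLLING GAME WITH WITHDRAWAL

We follow the notation of Nagórko et al. [2024]. A game consists of a finite directed graph $(L,R)$ of **locations** and **routes** without dead ends, a finite nonempty set $T$ of **targets**, and a rational **coverage function** $\Gamma\colon L\times T\to[0,1]$. Each target $j$ has an integer **attack time** $\tau_j\ge1$ and an integer **withdrawal time** $\rho_j\ge0$.

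A **history** is a nonempty finite path. A defender **strategy** is a probability measure $\mu$ on infinite paths $p_0p_1\ldots$, and $\mu(i)$ is the probability that the path begins with the history $i$. The defender learns nothing about abandoned attacks. A strategy is **shift-invariant** if deleting $p_0$ does not change its law. It is **hidden Markov** if it is the law of $X(s_0)X(s_1)\ldots$ for a finite Markov chain $(s_t)$ and a map $X$ into $L$. We allow arbitrary real transition probabilities and any initial distribution.

The attacker knows $\mu$ and starts outside. Turn $t$ proceeds as follows.

1. He sees $p_t$. If he is outside, he may enter a target.
2. If he is inside $j$, he is captured with probability $\Gamma(p_t,j)$, by an independent draw. Capture ends the game.
3. If he has survived $\tau_j$ turns of the current attack without calling it off, he wins. Otherwise he may call it off.

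After calling off in turn $t$, he remains inside during turns $t+1,\ldots,t+\rho_j$ and is then outside again. Let $V(\mu)$ be the infimum, over his strategies, of the probability that he never wins. The **value** of the game is $V=\sup_\mu V(\mu)$.

A game is **short** if $\Gamma$ takes values in $\{0,1\}$, and $\tau_j=5$ and $\rho_j=1$ for all $j$. It is **classical** if $T\subseteq L$ and $\Gamma(l,j)$ is $1$ for $l=j$ and $0$ otherwise. In a classical game, $\tau_j$ and $\rho_j$ may depend on $j$.

### 2.2 ATTEMPTS AND ODDS

An **attempt** $\pi$ is a target together with a deterministic rule for calling off, based on the locations seen from the turn of entry onwards. There are finitely many attempts, and each lasts at most $m=\max_j(\tau_j+\rho_j)$ turns.

Let $W_\pi[i]$ be the probability that the patrol begins with $i$ and that $\pi$, started in the last turn of $i$, wins. Define $D_\pi[i]$ in the same way for capture. Both are linear in finitely many values of $\mu$. For $0\le r<\infty$, call $\mu$ **$r$-safe** if
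$$W_\pi[i]\le r\,D_\pi[i]\qquad\text{for all histories } i \text{ and attempts }\pi. \tag{1}$$

A **closed family** is a nonempty, weakly compact, convex set of strategies that is preserved by conditioning on the first $n$ locations and then deleting them, for every $n$. The set of all strategies is a closed family. So is the set obtained from one hidden Markov strategy by varying the initial distribution over the reachable states.

**Lemma 2.1.** *(a) If $\mu$ is $r$-safe, then $V(\mu)\ge1/(1+r)$.*

*(b) If a closed family $\mathcal F$ has $\sup_{\mu\in\mathcal F}V(\mu)\ge1/(1+r)$, then it contains a shift-invariant $r$-safe strategy.*

All proofs are in the Appendix. By Lemma 2.1,
$$V=\max_\mu\ \inf_{i,\pi}\ \frac{D_\pi[i]}{D_\pi[i]+W_\pi[i]},$$
where pairs with zero denominator are omitted. If calling off is forbidden, the denominator is $\mu(i)$, and this is the game value of Nagórko et al. for targets of unit value.

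A real number is **upper semicomputable** if a program lists exactly the rationals greater than it. **Lower semicomputable** numbers are defined symmetrically.

**Lemma 2.2.** *The value $V$ is upper semicomputable, by a program computable from the game.*

## 3 THE EFFECT OF WITHDRAWAL TIME

### 3.1 A UNIVERSALITY THEOREM

Lemma 2.2 is the only restriction on the value.

**Theorem 3.1.** *Let $\varepsilon\in(0,\frac13]$ be rational and let $\alpha\in(\varepsilon,1-\varepsilon)$ be upper semicomputable. From $\varepsilon$ and a program for $\alpha$ one can compute a short game, and also a classical game, in which*
$$V=\alpha\qquad\text{and}\qquad V(\mu)<\varepsilon\ \text{ for every hidden Markov strategy }\mu.$$

To relate this to SHIELD, let $V_h$ be the supremum of the numbers $1/(1+r)$ such that some shift-invariant strategy satisfies (1) for all histories of length $h$. Put $V_h=0$ if there is no such $r$. This is the counterpart of the optimal value against observation length $h$.

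**Corollary 3.1.** *The following hold both for short games and for classical games.*

1. *The values are exactly the upper semicomputable numbers in $[0,1]$.*
2. *For each rational $\delta\in(0,\frac12)$, no algorithm distinguishes $V=1-\delta$ from $V=\delta$.*
3. *The numbers $V_h$ can be computed to any precision by linear programming, and they decrease to $V$. For some fixed game, however, no computable function $h(n)$ satisfies $V_{h(n)}\le V+1/n$ for all $n$.*

### 3.2 INSTANTANEOUS WITHDRAWAL

The withdrawal time in short games cannot be reduced.

**Theorem 3.2.** *There is an algorithm that, given a game with $\rho_j=0$ for all $j$ and a rational $\delta>0$, computes $V$ to within $\delta$ and returns a hidden Markov strategy $\mu$ with $V(\mu)\ge V-\delta$.*

An attacker who can leave at once is never worse off for being inside. His advantages in the various stages of an attack therefore form a nonnegative vector, which can be rounded with a small relative error. One turn of exposure allows negative entries, and the rounding breaks down.

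## 4 FROM INEQUALITIES TO PATROLS

### 4.1 COMPARISONS

Let $H$ be a finite directed graph without dead ends. A **comparison** $(b,E,F,\gamma)$ consists of a vertex $b$, disjoint sets $E,F$ of two-step continuations from $b$, and a rational $\gamma>0$. Fix a finite nonempty list of comparisons. A probability measure $\nu$ on infinite paths of $H$ is **$r$-balanced** if
$$\nu(iE)\le r\gamma\,\nu(iF)$$
for every comparison and every history $i$ ending at its vertex $b$. Here $\nu(iE)$ is the probability of $i$ followed by a member of $E$.

**Lemma 4.1.** *From $H$ and the comparisons one can compute a short game that, for every $r$, has an $r$-safe strategy if and only if there is an $r$-balanced measure. A hidden Markov $r$-safe strategy yields a hidden Markov $r$-balanced measure.*

### 4.2 RULES

Let $\Sigma$ be a finite alphabet and let $\varnothing$ be the empty word. Let $Q$ be a finite set of **registers** with a distinguished register $o$. A **valuation** assigns to each register $x$ a function $x\colon\Sigma^*\to\mathbb R\cup\{+\infty\}$, with $o\equiv0$. A **rule** is a requirement
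$$x(wa)\ \ge\ \min_{y\in Y}y(wa')+c\qquad\text{for all }w\in\Sigma^*. \tag{2}$$
Here $c$ is an integer, $Y$ contains one or two registers, and $a,a'\in\Sigma\cup\{\varnothing\}$ with at least one of them empty. The left-hand term does not occur on the right.

A rule is **forward** if $a\in\Sigma$ and $|Y|=1$. It holds with **deficit $d$** if it holds with $c-d$ in place of $c$. A valuation is **loose** if all rules hold with deficit $3$.

**Lemma 4.2.** *From a finite set of rules and rationals $r_0>0$, $K\ge2$, one can compute comparisons on a graph whose vertices include $\Sigma\cup Q$, with the following properties for all $e\in[0,1]$ and $r=r_0K^e$.*

*(a) Suppose that a valuation with $x(w)\ge-12|w|$ for all $x,w$ satisfies the forward rules with deficit $2e$ and the other rules exactly. Then there is an $r$-balanced measure.*

*(b) If $\nu$ is $r$-balanced, there is a history $i$ with $\nu(iwo)>0$ for all $w$, such that*
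$$x(w)=\log_K\frac{\nu(iwo)}{\nu(iwx)}$$
*is a loose valuation that satisfies the forward rules with deficit $2e$.*

### 4.3 DETECTION AT THE PATROLLER'S LOCATION

In a classical game, all routes through a target merge there, so the patroller could leave by the wrong one. We prevent this with extra targets that act as strict deadlines. Deadlines were used to constrain a patrol by Ho and Ouaknine [2015], and our gadgets resemble those of Hamiltonian cycle reductions.

**Lemma 4.3.** *From a short game $\mathcal G$ with at least two locations one can compute a classical game $\mathcal G'$ with the following property for every $r$. If either game has a shift-invariant $r$-safe strategy, then the other has an $r$-safe strategy. The passage from $\mathcal G'$ to $\mathcal G$ preserves the hidden Markov property.*

## 5 COMPUTING WITH ERRORS

### 5.1 MEANS AND LOGARITHMS

Both gadgets below use fresh auxiliary registers each time they are applied. The letters $\mathtt M,\mathtt m,\mathtt L,\mathtt l$ are shared.

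For registers $x,y$, introduce a register $\mathrm{mean}_{x,y}$ with the rules
$$\begin{aligned}
u_1(w\mathtt M)&\ge x(w), & u_1(w\mathtt m)&\ge u_1(w)-12,\\
u_2(w\mathtt M)&\ge y(w), & u_2(w\mathtt m)&\ge u_2(w)+12,\\
u_3(w)&\ge\min\{u_1(w),u_2(w)\}, & u_3(w)&\ge u_3(w\mathtt m),\\
\mathrm{mean}_{x,y}(w)&\ge u_3(w\mathtt M).
\end{aligned}$$

For a register $x$ with a designated sign $\sigma\in\{+,-\}$, introduce a register $\mathrm{lg}_x$ of the same sign with the rules
$$\begin{aligned}
v_1(w\mathtt L)&\ge x(w), & v_1(w\mathtt l)&\ge \mathrm{half}(w),\\
v_2(w\mathtt L)&\ge o(w), & v_2(w\mathtt l)&\ge v_2(w)+12\sigma,\\
v_3(w)&\ge\min\{v_1(w),v_2(w)\}, & v_3(w)&\ge v_3(w\mathtt l),\\
\mathrm{lg}_x(w)&\ge v_3(w\mathtt L).
\end{aligned}$$
Here $\mathrm{half}$ is $\mathrm{mean}_{v_1,o}$ if $\sigma=+$, and $\mathrm{mean}_{o,v_1}$ if $\sigma=-$.

**Lemma 5.1.** *There is an absolute constant $A_0$ such that every loose valuation satisfies the following, for real $A,B$.*

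*(a) If $A\ge B$, $x(w)\ge A$ and $y(w)\ge B$, then $\mathrm{mean}_{x,y}(w)\ge\frac{A+3B}4-15$.*

*(b) Let $A\ge A_0$. If $x$ has sign $+$ and $x(w)\ge A$, then $\mathrm{lg}_x(w)\ge\ln A$. If $x$ has sign $-$ and $x(w)\ge-A$, then $\mathrm{lg}_x(w)\ge-100\ln A$.*

These operations are accurate only up to constant factors. That suffices to tell apart different iterated logarithms of a large number.

### 5.2 MONOTONE MACHINES

A **monotone machine** is a nondeterministic finite automaton with an initial state $q_0$, a final state $q_f$, and finitely many counters $d_k$ that start at zero. A transition may have one **guard** $d_k<d_{k'}$, which must hold before it is taken. It increases a specified set of counters by one, and it may have a **label** in $\{0,1\}$. Runs start in the initial configuration, and a run is accepting if it ends in $q_f$.

**Lemma 5.2.** *From a program for a lower semicomputable $e^*\in(0,1)$ one can compute a monotone machine with the following properties. Every accepting run consists of at least one unlabelled transition, followed by labelled transitions only. If $N$ is the number of its labels and $B$ is their sum, then $B\le e^*N$. For every $e\in[0,e^*)$, the quantity $B-eN$ is unbounded above over accepting runs.*

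### 5.3 THE SYSTEM OF RULES

Fix such a machine. The alphabet consists of its transitions, the four gadget letters, and two letters $\mathtt P,\mathtt S$. We use signed registers $y^\pm$, signed registers $x_k^\pm$ for each counter, a register $z_q$ for each state, and a register $g$. Let $f^\sigma$ be obtained by applying the logarithm gadget twice to $y^\sigma$.

Besides the gadget rules, impose, for both signs and all $k$,
$$y^\sigma(w\mathtt P)\ge y^\sigma(w)+12\sigma,\qquad x_k^\sigma(w\mathtt S)\ge y^\sigma(w),\qquad z_{q_0}(w\mathtt S)\ge y^+(w). \tag{3}$$
For each transition $t$ from $q$ to $q'$, impose
$$x_k^\sigma(wt)\ge\begin{cases}\mathrm{lg}_{x_k^\sigma}(w)&\text{if $t$ increases }d_k,\\ x_k^\sigma(w)&\text{otherwise,}\end{cases} \tag{4}$$
$$z_{q'}(wt)\ge\begin{cases}\min\{z_q(w),\ \mathrm{mean}_{x_k^+,x_{k'}^-}(w)\}&\text{if $t$ has the guard }d_k<d_{k'},\\ z_q(w)&\text{if $t$ has no guard,}\end{cases} \tag{5}$$
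$$g(wt)\ge\begin{cases}g(w)+2\beta&\text{if $t$ has the label }\beta,\\ o(w)&\text{if $t$ has no label.}\end{cases} \tag{6}$$
Finally, impose
$$o(w)\ge\min\{z_{q_f}(w),g(w)\}, \tag{7}$$
$$o(w)\ge\mathrm{mean}_{f^+,f^-}(w). \tag{8}$$

Intuitively, $\mathtt P^n\mathtt S$ loads a large number, and counter value $d$ is represented by its $d$-fold logarithm. The register $z_q$ is forced to be large along valid runs, and (7) then limits the labels. Rule (8) excludes hidden Markov strategies.

**Lemma 5.3.** *(a) Some valuation with $x(w)\ge-12|w|$ for all $x,w$ satisfies the forward rules with deficit $2e^*$ and the other rules exactly.*

*(b) If $0\le e<e^*$, no loose valuation satisfies the forward rules with deficit $2e$.*

*(c) Every loose valuation has $f^+(\mathtt P^n)=\Theta(\ln\ln n)$.*

Parts (a) and (b) fix the value of the game. Part (c) forces a ratio of two probabilities to grow polylogarithmically, which no finite Markov chain can produce.

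## 6 CONCLUSIONS

Hidden Markov patrols remain nearly optimal, and computable, against an attacker who can withdraw instantly. One turn of exposure during withdrawal can make them almost worthless and can make the value uncomputable. Our examples use directed graphs, very rare routes and an attacker with unlimited patience. We leave open whether the same happens on undirected graphs, or in classical games with $\rho_j=1$ for all targets.

## A PROOFS

### A.1 THE PROOFS OF LEMMAS 2.1 AND 2.2

*Lemma 2.1(a).* It suffices to consider a deterministic attacker. Let $\phi(i,\pi)$ be the probability, given the history $i$, that he is still in the game and starts $\pi$ in the last turn of $i$. Given $i$, this event is independent of the later patrol. His winning probability $\omega$ therefore satisfies
$$\omega=\sum_{i,\pi}\phi(i,\pi)W_\pi[i]\le r\sum_{i,\pi}\phi(i,\pi)D_\pi[i]\le r(1-\omega).$$
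Hence $1-\omega\ge1/(1+r)$.

*Lemma 2.1(b).* The function $1-V(\mu)$ is a supremum of probabilities of winning within finitely many turns, each continuous in $\mu$. It is thus lower semicontinuous and attains its minimum $c\le r/(1+r)$ on $\mathcal F$, say at $\mu$.

Fix $i$ and $\pi$. Let the attacker start $\pi$ at the end of $i$ if $i$ occurs, and do nothing else during the first $n=|i|+m$ turns. If the game is still on, he is then outside. Given everything that has happened, the law of the remaining patrol belongs to $\mathcal F$, so he can win with conditional probability at least $c-\eta$, for any $\eta>0$. Letting $\eta\to0$ gives
$$c\ \ge\ W_\pi[i]+(1-W_\pi[i]-D_\pi[i])\,c.$$
Thus $(1-c)W_\pi[i]\le cD_\pi[i]$, and $\mu$ is $r$-safe.

The $r$-safe members of $\mathcal F$ form a compact convex set. The shift preserves $\mathcal F$ by convexity, and it preserves (1) by summation over the deleted location. Any limit point of the Cesàro averages of the shifts of $\mu$ is as required.

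*Lemma 2.2.* By Lemma 2.1, $V<1/(1+r)$ if and only if there is no $r$-safe strategy. By compactness, this holds if and only if, for some $n$, no distribution on paths of length $n+m$ satisfies (1) for all $|i|\le n$. For rational $r$ and fixed $n$, this is a rational linear program. $\square$

### A.2 THE PROOF OF LEMMA 4.1

Choose $M$ so that every $\gamma$ can be written as $M''/M'$ with $M',M''\in\{1,\ldots,M\}$. Replace each vertex $b$ of $H$ by copies $(b,k)$ for $1\le k\le M$, and join copies whenever their originals are joined.

A location of the game is a path of five copies together with a clock in $\mathbb Z_6$. A route appends a copy, drops the oldest one, and advances the clock by one.

There is a target for each comparison $(b,E,F,\gamma)$, each phase $\varphi\in\mathbb Z_6$, and each pair of sets $J',J''\subseteq\{1,\ldots,M\}$ of sizes $M',M''$. Consider a location with clock $\varphi+t$, where $0\le t\le5$. For $t\le4$, write its last $t+1$ copies as $(b_0,k_0),\ldots,(b_t,k_t)$. For $2\le t\le4$, consider the conditions
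$$\mathcal E:\ (b_1,b_2)\in E\text{ and } k_1\in J',\qquad\quad \mathcal C:\ (b_1,b_2)\in F\text{ and } k_1\in J''.$$
They exclude each other. The location covers the target as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| covered | if $b_0\ne b$ | never | if $\mathcal C$ | never | unless $\mathcal E$ | always |

An attempt cannot win unless it starts at $t=0$ with $b_0=b$ and is not called off in that turn. Every such attempt is exposed at $t=2$, because withdrawal takes one turn. It is therefore captured on $\mathcal C$, and it can win only on $\mathcal E$. The attempt that calls off at $t=2$ unless $\mathcal E$ holds wins exactly on $\mathcal E$ and is captured exactly on $\mathcal C$.

So $r$-safety is equivalent to $\mu(i\mathcal E)\le r\mu(i\mathcal C)$ for all targets and all histories $i$ ending with $t=0$ and $b_0=b$.

Suppose that $\mu$ is $r$-safe. Averaging over $J',J''$ gives $\frac{M'}M\mu(iE)\le r\frac{M''}M\mu(iF)$. Project each location to its newest vertex of $H$, and sum over histories with the same projection. The projected measure is $r$-balanced, and it is hidden Markov if $\mu$ is.

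Conversely, take an $r$-balanced measure and choose the copies independently and uniformly. Use the first five copies and clock $0$ as the initial location. The required inequalities hold, since the conditions on $k_1$ contribute the factors $M'/M$ and $M''/M$. $\square$

### A.3 THE PROOF OF LEMMA 4.2

Add the rules $o(wa)\ge o(w)$ and $o(w)\ge o(wa)$ for all letters $a$. Every valuation satisfies them.

The vertices of $H$ are the letters, the registers and a base $\star$. The base and the letters have edges to all vertices. Each register has an edge only to $\star$. Put $\theta=K^{-12}/(2|\Sigma|)$ and note that $r/r_0=K^e$. Impose the following comparisons, whose coefficients $\gamma$ are rational and independent of $e$.

- At $\star$ and at every letter, for every rule (2):
$$\nu(iax)\le\frac r{r_0}\,K^{-c}\,\theta^{|a|-|a'|}\sum_{y\in Y}\nu(ia'y). \tag{9}$$
- At every letter: moving to a letter is at most $r/r_0$ times as likely as moving elsewhere.
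- At $\star$: moving to a vertex other than $o$ is at most $2|Q|r/r_0$ times as likely as moving to $o$.

*(a)* Start at $\star$. After spelling $w$ since the last visit to $\star$, move to each letter with probability $1/(2|\Sigma|)$, and to each register $x$ with probability
$$\frac{K^{-x(w)-(12+e)|w|}}{2|Q|}\le\frac1{2|Q|}.$$
Move to $\star$ with the remaining probability. The last two kinds of comparison hold. If $i$ ends at $\star$, then
$$\nu(iwx)=\frac{\nu(i)}{2|Q|}\,\theta^{|w|}K^{-x(w)-e|w|}.$$
Hence (9) follows if the rule holds with deficit $e(1+|a|-|a'|)$. This number is nonnegative, and it equals $2e$ for forward rules.

*(b)* By the comparison at letters, some history $i$ of positive probability ends at $\star$. By the comparison at $\star$, $\nu(io)>0$. Put $\ell_x(w)=-\log_K(\theta^{-|w|}\nu(iwx))$. Then (9), applied to the history $iw$, gives
$$\ell_x(wa)\ge\min_{y\in Y}\ell_y(wa')+c-e-\log_K|Y|.$$
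The added rules show that $\ell_o$ is finite everywhere and changes by at most $e$ when a letter is appended. Thus the valuation $x=\ell_x-\ell_o$ satisfies each rule with deficit $2e+\log_K|Y|$. This is at most $3$, and it equals $2e$ for forward rules. $\square$

### A.4 THE PROOF OF LEMMA 4.3

*The graph.* Identify the locations of $\mathcal G$ with $\mathbb Z_n$. The new graph has additional targets called **posts**. They are joined by **links**, which are directed paths whose interior locations belong to no other link. A link has two routes unless stated otherwise. Posts are grouped into **chambers**, each with an entrance and an exit for every $z\in\mathbb Z_n$.

- Each target $j$ of $\mathcal G$ has a chamber with posts $\mathbb Z_{4n}$ and links in both directions between neighbours. The midpoint of the link $1\to2$ is the target $j$ of $\mathcal G'$. The entrance of $z$ is $4z$. Its exit is $4z-1$ if $\Gamma(z,j)=1$, and $4z+1$ otherwise.
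- There are two **clock chambers**. Each has posts $\mathbb Z_n$ with links $k\to k+1$, and one more post, the **hub**. The hub has links of $2n$ routes to and from every other post of its chamber. The entrance of $z$ is $z$, and its exit is $z-1$.

Order the chambers, and link the exit of $z$ in each chamber to the entrance of $z$ in the next.

Call a passage through a chamber **exact** if it visits every post once. An exact passage from the entrance of $z$ leaves by the exit of $z$. Indeed, in the chamber of $j$ it must run around the cycle to $4z-1$ or $4z+1$, and only one of these is an exit. It visits $j$ precisely when $\Gamma(z,j)=1$. In a clock chamber it must have the form $z,\ldots,k,\text{hub},k+1,\ldots,z-1$.

Exact passages through a given chamber have equal length. Every other passage that visits all its posts is longer, and one that visits a hub twice is longer by at least $4n-2$.

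Let $\Delta$ be the number of turns spent from the first entrance to the last exit, inclusive, when all passages are exact. For each route $(z,z')$ of $\mathcal G$, add a **corridor**: a link with $3\Delta$ interior locations from the last exit of $z$ to the first entrance of $z'$. A **round** is the interior of a corridor followed by a traversal of the chambers. Its **state** $z'$ is visible in its first turn. An exact round lasts $\Lambda=4\Delta$ turns. Set the times as follows.

| target | attack time | withdrawal time |
|---|---|---|
| hub | $\Lambda$ | $0$ |
| other post | $5\Delta$ | $0$ |
| target of $\mathcal G$ | $5\Lambda+\Delta$ | $2\Lambda$ |

Every predecessor of a post has that post as its only successor. So an unoccupied post can be attacked without risk, by calling off when the patrol reaches a predecessor. Consequently, (1) holds at a post with attack time $\tau$ if and only if, almost surely, the post is never missed for $\tau$ consecutive turns.

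*From $\mathcal G'$ to $\mathcal G$.* Let $\mu'$ be shift-invariant and $r$-safe. The following statements hold almost surely.

The deadlines prevent the patrol from staying in one chamber, so there are infinitely many rounds. Every round visits all posts, since a skipped post would be missed throughout two corridors, for at least $6\Delta$ turns. Thus every round lasts at least $\Lambda$ turns, with equality only if it is exact.

From the second round on, no passage visits a hub twice. Otherwise the gap between the surrounding visits to the other hub would be at least $\Lambda-2(n-2)+(4n-2)>\Lambda$. Here $2(n-2)$ is the time that an exact clock passage spends on its short links.

Let $a_k\ge0$ be the time from the start of round $k$ to its unique visit to the first hub. The deadline of this hub gives
$$(\text{length of round }k)+a_{k+1}-a_k\le\Lambda.$$
So the integers $a_k$ never increase, and they decrease after every inexact round. There are thus only finitely many inexact rounds. By shift-invariance and Poincaré recurrence, almost surely there are none.

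Condition on the event that a round begins in turn $0$. This event has positive probability and depends only on $p_0$. The states of the rounds then form a strategy $\mu$ in $\mathcal G$. If $\mu'$ is hidden Markov, so is $\mu$: sample the chain every $\Lambda$ turns.

Every attempt in $\mathcal G$ can be copied in $\mathcal G'$ by entering and calling off in the first turns of the corresponding rounds. The copy is exposed to the chambers in exactly the corresponding rounds, so it has the same outcome. Summing (1) over histories with the same states shows that $\mu$ is $r$-safe.

*From $\mathcal G$ to $\mathcal G'$.* Draw $z_0z_1\ldots$ from a shift-invariant $r$-safe strategy. By invariance, $z_0$ has an incoming route. Start in a fixed corridor leading to $z_0$, and perform exact rounds with states $z_0,z_1,\ldots$, visiting each hub directly after the entrance. All posts meet their deadlines.

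Consider an attempt on a target $j$ of $\mathcal G$. Let $k$ be the first round whose chamber part begins at or after the entry. The entry occurs in round $k-1$ or $k$, and a completed attack contains the chamber parts of rounds $k,\ldots,k+4$.

Condition on $z_0,\ldots,z_k$. If the attempt is called off before round $k$, it cannot win. Otherwise define an attempt in $\mathcal G$ that enters in turn $k$, and calls off in turn $k'\le k+3$ exactly when the given attempt calls off during round $k'$. This decision depends only on $z_0,\ldots,z_{k'}$.

Calling off during a round leaves the attacker exposed until at least the end of the next round. So the given attempt is captured whenever the new one is, and wins only if the new one does. Therefore (1) holds in $\mathcal G'$. $\square$

### A.5 THE PROOF OF LEMMA 5.1

*(a)* Let $k=\lfloor(A-B)/24\rfloor$, so that $A-12k\ge B+12k$. At $w\mathtt M\mathtt m^k$, both $u_1$ and $u_2$ are at least $B+12k-3(k+1)$. Another $k+2$ rules lead back to $\mathrm{mean}_{x,y}(w)$, which is therefore at least
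$$B+6k-9\ \ge\ \frac{A+3B}4-15.$$

*(b)* Put $w_k=w\mathtt L\mathtt l^k$. The rules give
$$v_2(w_k)\ge12\sigma k-3k-3,\qquad \mathrm{lg}_x(w)\ge\min\{v_1(w_k),v_2(w_k)\}-3k-6.$$

For sign $+$, part (a) turns a lower bound $C\ge0$ on $v_1(w_k)$ into the bound $C/4-18$ on $v_1(w_{k+1})$. So $v_1(w_k)\ge4^{-k}A-24$ as long as these bounds are nonnegative. Take $k=\lfloor\frac12\ln A\rfloor$. For large $A$ we have $4^{-k}A-24\ge A^{0.3}-24\ge9k$, and hence $\mathrm{lg}_x(w)\ge6k-9\ge\ln A$.

For sign $-$, a lower bound $-C\le0$ becomes $-3C/4-18$. So $v_1(w_k)\ge-(3/4)^kA-72$. Take $k=\lceil4\ln A\rceil$. Then $v_1(w_k)\ge-73$, and for large $A$ we get $\mathrm{lg}_x(w)\ge-18k-9\ge-100\ln A$. $\square$

### A.6 THE PROOF OF LEMMA 5.2

The set $U=\{(A,B)\in\mathbb N^2:B<e^*(A+B)\}$ is recursively enumerable. Every recursively enumerable set is, effectively, the halting set of a machine with finitely many counters, increments, and the instruction "decrement if nonzero, otherwise branch" [Minsky, 1967].

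Build a machine that guesses $(A,B)$, keeps copies of both numbers, and runs this test for $U$, all without labels. If the test halts, it counts the copy of $A$ down with label $0$, counts the copy of $B$ down with label $1$, and accepts. The two concluding zero tests have label $0$.

The labels then have sum $B$ and number $N=A+B+2$, so $B\le e^*N$. If $e<e^*$, some pair in $U$ has $B>e(A+B)$, and its multiples make $B-eN$ unbounded.

To make the machine monotone, represent each counter as $d-d'$, and keep a third counter $d''=d'+1$, set up by an initial transition. An increment increases $d$, and a decrement increases $d'$ and $d''$. The counter is nonzero exactly when $d'<d$, and zero exactly when $d<d''$. Each transition remains a single transition. $\square$

### A.7 THE PROOF OF LEMMA 5.3

*(a)* For $A\ge0$, let $\lambda(A)\ge0$ solve $\lambda\,2^{\lambda/12}=A$. Then $\lambda(A)\le A$. Comparing $12k$ with $\lambda(A)$ shows that, for both signs and all $k\ge0$,
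$$\min\{\sigma2^{-k}A,\ 12\sigma k\}\le\sigma\lambda(A). \tag{10}$$

Define all registers except the $z_q$ by induction on $|w|$. The registers $u_1,u_2,v_1,v_2,y^\sigma,x_k^\sigma,g$ occur on the left only in forward rules, at most one per letter. Define them by equality in these rules, except that $g(wt)=g(w)+2\beta-2e^*$ for a transition with label $\beta$. Give them the value $0$ at the empty word and after a letter for which they have no rule. At each word, put
$$u_3=\frac{u_1+u_2}2,\qquad \mathrm{mean}_{x,y}=\frac{x+y}2,$$
$$v_3=\sup_{k\ge0}\min\{2^{-k}v_1,\ v_2+12\sigma k\},\qquad \mathrm{lg}_x=\sigma\lambda(\sigma x).$$

By induction, every register $x$ of sign $\sigma$ has $\sigma x\ge0$, and corresponding registers of opposite signs have opposite values. So $\mathrm{lg}_x$ is well defined and (8) holds. All these values have absolute value at most $12|w|$; for $v_3$, use $\min\{v_1,v_2\}\le v_3\le\max\{v_1,0\}$.

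The rules of the mean gadget hold because $\mathtt m$ preserves $u_1+u_2$. The rule $v_3\ge\min\{v_1,v_2\}$ is the term $k=0$ of the supremum. The value $v_3(w\mathtt l)$ is the same supremum restricted to $k\ge1$. The last rule of the logarithm gadget follows from (10).

Put $z_q(w)=+\infty$ if $w$ ends with $\mathtt S$ followed by a possibly empty run ending in $q$. Otherwise put $z_q(w)=0$. Then (3) holds.

Rule (5) needs checking only when $z_q(w)=+\infty$ and the guard of $t$ fails, so that $d_k\ge d_{k'}$. Let $A$ be the value of $y^+$ before the last $\mathtt S$. Writing $\lambda^d$ for the $d$-fold iterate,
$$\mathrm{mean}_{x_k^+,x_{k'}^-}(w)=\tfrac12\big(\lambda^{d_k}(A)-\lambda^{d_{k'}}(A)\big)\le0,$$
so (5) holds. For (7), either $z_{q_f}(w)=0$, or $w$ ends with an accepting run and $g(w)=2(B-e^*N)\le0$.

*(b)* No register takes the value $-\infty$. So in a loose valuation, (3) gives
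$$y^+(\mathtt P^n)\ge n,\qquad y^-(\mathtt P^n)\ge-16n\qquad\text{for all large }n. \tag{11}$$

Write $\ln^{(d)}$ for the $d$-fold logarithm. Fix a run $t_1\ldots t_s$ ending in state $q$ with counter values $d_k$, and put $w_n=\mathtt P^n\mathtt St_1\ldots t_s$. We claim that there is a constant $C\ge1$ such that, for all large $n$ and all $k$,
$$x_k^+(w_n)\ge C^{-1}\ln^{(d_k)}n,\qquad x_k^-(w_n)\ge-C\ln^{(d_k)}n,$$
and that $z_q(w_n)\to+\infty$.

For the empty run, this follows from (3) and (11). When a transition is appended, (4) and Lemma 5.1(b) preserve the two bounds, with a larger $C$. If the transition has the guard $d_k<d_{k'}$, then this guard is true, and Lemma 5.1(a) gives
$$\mathrm{mean}_{x_k^+,x_{k'}^-}(w_n)\ge\tfrac14\big(C^{-1}\ln^{(d_k)}n-3C\ln^{(d_{k'})}n\big)-15\ \longrightarrow\ +\infty.$$
Rule (5) completes the induction.

Now suppose that the forward rules hold with deficit $2e$, where $e<e^*$. By Lemma 5.2, choose an accepting run with $B-eN\ge3$. By (6), $g(w_n)\ge2(B-eN)-2e\ge4$ for every $n$. For large $n$, also $z_{q_f}(w_n)\ge4$. This contradicts (7) with deficit $3$.

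*(c)* By (11) and two applications of Lemma 5.1(b), for large $n$,
$$f^+(\mathtt P^n)\ge\ln\ln n,\qquad f^-(\mathtt P^n)\ge-C_n,\quad\text{where } C_n=100\ln(100\ln(16n)).$$
Rule (8) gives $\mathrm{mean}_{f^+,f^-}\le3$. By Lemma 5.1(a), this forces $f^+(\mathtt P^n)\le3C_n+72$. $\square$

### A.8 THE PROOF OF THEOREM 3.1

Put $r_0=\varepsilon/(1-\varepsilon)$ and $K=r_0^{-2}\ge4$. Define $e^*$ by
$$r_0K^{e^*}=\frac{1-\alpha}{\alpha}.$$
Then $e^*\in(0,1)$, and $e^*$ is lower semicomputable from the given program. Apply Lemma 5.2, form the rules of Section 5.3, and apply Lemmas 4.2 and 4.1. The result is a short game $\mathcal G$.

*The value.* By Lemmas 5.3(a), 4.2(a) and 4.1, there is an $r_0K^{e^*}$-safe strategy. So $V\ge\alpha$ by Lemma 2.1(a). If $V>\alpha$, Lemma 2.1(b) gives an $r_0K^e$-safe strategy for some $e\in[0,e^*)$. Lemmas 4.1 and 4.2(b) then give a valuation that contradicts Lemma 5.3(b). Hence $V=\alpha$.

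*Hidden Markov strategies.* Note that $1/(1+r_0K)=\varepsilon$. Suppose that a hidden Markov strategy has $V(\mu)\ge\varepsilon$. Lemma 2.1(b), applied to its closed family, gives an $r_0K$-safe hidden Markov strategy. We show that no such strategy exists.

If one did, Lemma 4.1 would give a hidden Markov $r_0K$-balanced measure $\nu$. By Lemmas 4.2(b) and 5.3(c), for some history $i$,
$$\frac{\nu(i\,\mathtt P^no)}{\nu(i\,\mathtt P^nf^+)}=K^{\Theta(\ln\ln n)}. \tag{12}$$
Both probabilities are eventually positive. Both have the form $a^{\top}M^nb$ with nonnegative vectors $a,b$. Here $M$ is the transition matrix of the chain with the columns of all states not mapped to $\mathtt P$ set to zero.

Choose $d\ge1$ so that every strongly connected component of $M^d$ is either primitive or a single vertex without a loop. Group the walks contributing to $a^{\top}(M^d)^nb$ by the sequence of components that they visit. By the Perron–Frobenius theorem, the entries of the $n$th power of a primitive block are $\Theta(\xi^n)$, where $\xi$ is its spectral radius. Each group therefore contributes either zero eventually or $\Theta(n^k\xi^n)$, where $\xi$ is the largest spectral radius in its sequence and occurs $k+1$ times.

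There are finitely many groups. So at the indices $dn$, the ratio in (12) is $\Theta(n^k\xi^n)$ for some $k\in\mathbb Z$ and $\xi>0$. Such a sequence is either bounded or grows at least linearly. Both alternatives contradict (12).

*The classical game.* Let $\mathcal G'$ be given by Lemma 4.3. By that lemma and Lemma 2.1, its value is also $\alpha$. A hidden Markov strategy guaranteeing $\varepsilon$ in $\mathcal G'$ would give a shift-invariant $r_0K$-safe hidden Markov strategy there, by Lemma 2.1(b). Lemma 4.3 would then give an $r_0K$-safe hidden Markov strategy in $\mathcal G$, which we have excluded. $\square$

### A.9 THE PROOF OF COROLLARY 3.1

*Part 1.* Combine Lemma 2.2 and Theorem 3.1. The values $0$ and $1$ arise from a single target that is never covered or always covered.

*Part 2.* Given a Turing machine, let $\alpha=\delta$ if it halts and $\alpha=1-\delta$ otherwise. A program listing the rationals above $\alpha$ can be computed from the machine. Theorem 3.1 with $\varepsilon=\delta/2$ thus gives a reduction from the halting problem.

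*Part 3.* A distribution on paths of length $h+m$ extends to a shift-invariant strategy exactly when deleting the first location and deleting the last give the same law. In that case the associated stationary Markov chain is an extension. So for rational $r$, the condition defining $V_h$ is a linear program, and bisection computes $V_h$.

Under shift-invariance, the inequalities for length $h$ imply those for shorter lengths. Thus $V_h$ is nonincreasing, and $V_h\ge V$ by Lemma 2.1(b). If $V_h>1/(1+r)$ for all $h$, compactness gives an $r$-safe strategy, so $V\ge1/(1+r)$. Hence $V_h\to V$.

There are upper semicomputable numbers in $(0,1)$ that are not computable [Specker, 1949]. Take a game with such a value. A computable function $h(n)$ as in the statement would compute this value. $\square$

### A.10 THE PROOF OF THEOREM 3.2

Put $\Phi_r(l,j,y)=(1-\Gamma(l,j))\,y-r\,\Gamma(l,j)$. For a strategy $\mu$ and a history $i$ with $\mu(i)>0$, define $G_{j,0}(i)=1$ and, for $1\le k<\tau_j$,
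$$G_{j,k}(i)=\max\Big\{0,\ \sum_l\mu(l\mid i)\,\Phi_r\big(l,j,G_{j,k-1}(il)\big)\Big\}. \tag{13}$$
These numbers lie in $[0,1]$. They play the role of the characteristics of Brázdil et al. [2015].

Score a win as $1$, capture as $-r$, and withdrawal as $0$. Since $\rho_j=0$, backward induction shows that $G_{j,k}(i)$ is the best expected score of an attacker who is inside $j$ and needs $k$ more turns. Thus $\mu$ is $r$-safe if and only if
$$\Phi_r\big(l,j,G_{j,\tau_j-1}(i)\big)\le0 \tag{14}$$
for every $j$ and every history $i$ of positive probability, where $l$ is the last location of $i$.

A **controller** is a finite set of states. Each state has a location, a distribution on the successors of that location, and a next state at location $l$ for every $l$ in the support. Recursion (13) applies to its states. Call the controller $r$-safe if (14) holds at every state. Started anywhere, it then defines an $r$-safe hidden Markov strategy.

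*Rounding.* Suppose that $V>0$, and let $\mu$ be $r$-safe with $V=1/(1+r)$. Let $\mathcal X$ be the closure of the set of pairs (last location of $i$, $G(i)$) with $\mu(i)>0$. This set is compact. Passing to subsequences shows that each $x\in\mathcal X$ has a distribution on next locations, and successors $x^l\in\mathcal X$ on its support, satisfying (13) and (14).

Fix $\eta>0$. Say that $z\in\mathcal X$ *represents* $x\in\mathcal X$ if they have the same location and $G(z)\le(1+\eta)G(x)$ in every coordinate. The points represented by $z$ form a neighbourhood of $z$ in $\mathcal X$. Indeed, all coordinates are nonnegative, so a zero coordinate of $G(z)$ imposes no condition. By compactness, a finite set $Z$ represents all points of $\mathcal X$.

Make $Z$ a controller by keeping the distributions and replacing each successor $z^l$ by a representative in $Z$. Let $\tau=\max_j\tau_j$ and $r'=(1+\eta)^\tau r$. Let $G'$ be given by (13) for this controller, with $r'$ in place of $r$. For $k\le\tau$ we have
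$$\Phi_{r'}\big(l,j,(1+\eta)^ky\big)\le(1+\eta)^k\,\Phi_r(l,j,y). \tag{15}$$

We claim that $G'_{j,k}(z)\le(1+\eta)^kG_{j,k}(z)$ on $Z$. This is clear for $k=0$. If it holds for $k-1$, then the representative of $z^l$ has $G'_{j,k-1}\le(1+\eta)^kG_{j,k-1}(z^l)$. Substituting this into (13) and using (15) proves it for $k$.

One more use of (15) gives (14) for $G'$ and $r'$. So the controller is $r'$-safe, and $r'\to r$ as $\eta\to0$.

*The algorithm.* For a rational $r'$ and a fixed number of states, the existence of an $r'$-safe controller is a first-order statement about the real field. Such statements are decidable, and an algebraic solution can be found if a solution exists [Tarski, 1951].

Enumerating these statements gives controllers whose guarantees have supremum $V$. If $V=0$, any controller with the trivial guarantee $0$ does. Lemma 2.2 lists upper bounds with infimum $V$. Run both enumerations until the bounds differ by at most $\delta$, and return the best controller found. $\square$
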